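# Tight Page Bounds for Adaptive Variance Queries with Hashed Block Sampling

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Hashed block sampling estimates empirical variances by reading whole pages of a table stored in hash order. Its guarantees concern queries fixed in advance. A stored order is reused, however, and analysts choose new queries after seeing earlier answers. We determine when block sampling can replace independent sampling in this setting.

For a large read-only table with $B$ records per page, we show that reporting the top $k$ variances to error $\epsilon$ under adaptive queries costs
$$\tilde\Theta\left(\min\left\{\frac1{\epsilon^2},\ 1+\frac1{B\epsilon^2}+\sqrt{\frac{k}{B\epsilon^2}}\right\}\right)$$
page reads per query. The upper bound depends polylogarithmically on the number of queries, and its answers are statistically indistinguishable from fresh draws that do not depend on the layout. The lower bound is a single attack with polynomially many queries that defeats every cheaper algorithm on every layout. We also show that simulating $m$ independent samples of a $d$-valued attribute costs $\tilde\Theta(\min\{m,\,1+m/B+\sqrt{dm/B}\})$ page reads.

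**KEYWORDS:** Empirical Variance; Block Sampling; Adaptive Queries; Independent Query Sampling

## 1 INTRODUCTION

Independent sampling gives reliable estimates, but it fetches a page for every record it uses. Block sampling uses all $B$ records of a page, and these may be correlated [2]. Chen, Zhang and Wang [1] proposed using hash order to get the advantages of both. They gave algorithms for the empirical variance of a column and for the $k$ columns of largest variance.

One difference between the two kinds of sampling remains. Independent sampling draws fresh randomness for each query, so its guarantee holds however the queries are chosen. Block sampling relies on a hash order that is drawn once. Answers can reveal that order, and later queries can then correlate with it. The general defense, differential privacy, needs more stored samples as the number of queries grows [8, 9]. The other known defense keeps writing new samples to disk [6].

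We determine the cost of closing this gap on a table that is stored once and never rewritten. Let
$$\Phi=\min\left\{\frac1{\epsilon^2},\ 1+\frac1{B\epsilon^2}+\sqrt{\frac{k}{B\epsilon^2}}\right\}.$$
Theorem 1 answers $T$ adaptive top-$k$ queries with $\tilde O(\Phi)$ page reads each, where $T$ and the number of columns enter only through logarithms. Theorem 3 shows that $\Omega(\Phi)$ reads are necessary, even if the layout is secret and the algorithm has unlimited computation.

Queries fixed in advance cost only $\tilde O(1+1/(B\epsilon^2))$ reads, for every $k$. Adaptivity therefore costs only logarithmic factors for a single variance, but a polynomial factor when many variances are reported together. For $k\ge B/\epsilon^2$, no layout improves on reading one record per page by more than a logarithmic factor.

The same method lets blocks simulate independent sampling itself. Theorems 2 and 4 determine, up to logarithms, how many pages are needed to produce $m$ independent values of an attribute. Any estimator designed for independent samples can be run on these values unchanged.

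Our results count page reads. The upper bounds assume a fully random hash function, whereas [1] works with 4-wise independence. We have not optimized logarithmic factors and make no empirical claims.

## 2 PRELIMINARIES

### 2.1 Problem Definition

A table $\mathcal D$ has $n=NB$ records. A *layout* is a partition of $\mathcal D$ into $N$ pages of $B$ records, fixed before the first query. The *hashed layout* cuts a uniformly random ordering of $\mathcal D$ into pages.

A *column* is any function $f:\mathcal D\to[0,1]$, such as an attribute, a derived feature or a predicate. Its empirical variance is $\frac1n\sum_a f(a)^2-(\frac1n\sum_a f(a))^2$. Columns are black boxes: an algorithm learns the values of a query's columns on a record only by reading that record's page during the query. The algorithm may know the layout.

**Definition 1 (Approximate top-$k$ query).** A query lists between $k$ and $h$ columns. A correct answer names $k$ of them and estimates each of their variances within $\epsilon$. In addition, for every $j\le k$, its $j$-th largest estimate must be within $\epsilon$ of the $j$-th largest true variance.

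The case $h=k=1$ is the $\epsilon$-approximate variance query of [1].

**Definition 2 (Sampling query).** A query is a function $f:\mathcal D\to\{1,\dots,d\}$, whose values we call labels. The ideal answer is $f(a_1),\dots,f(a_m)$ for independent uniform records $a_1,\dots,a_m$. We assume $m,d\le n$.

An *analyst* asks $T$ queries, each depending arbitrarily on the table and on earlier answers. The analyst sees only the answers.

**Definition 3 (Independent answers).** An algorithm is *$\delta$-independent* if each query $q$ has a distribution $\mathcal I(q)$, not depending on the layout, with the following property. For every analyst, replacing each answer by a fresh draw from $\mathcal I(q)$ changes the joint law of the layout and the transcript by at most $\delta$ in total variation (TV).

We write $C$ and $c$ for large and small absolute constants, which may change between occurrences. The norms $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ are Euclidean, operator and Frobenius. A probability or distance is *negligible* if it is $O(e^{-L})$, with $L$ as in Table 1.

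**Table 1: Notation.**

| Notation | Description |
|---|---|
| $n,B,N$ | records, records per page, pages |
| $h,k$ | bound on columns per query, columns reported |
| $T,\delta$ | number of queries, total failure probability |
| $L$ | $\lceil\ln(CnhT/\delta)\rceil$, with $h=1$ for sampling queries |
| $r$ | page budget parameter |

### 2.2 Existing Approximate Solutions

**Independent records.** By Hoeffding's inequality, $O(L/\epsilon^2)$ fresh uniform records answer a top-$k$ query with negligible failure probability. The answers are independent, but each record costs a page.

**Blocks of a random order [1, 3].** For queries fixed in advance, the same inequality without replacement shows that $O(1+L/(B\epsilon^2))$ pages suffice. This argument does not cover queries that depend on the layout.

**Private aggregation [8, 9].** One can answer $T$ adaptive scalar queries from $\tilde O(\sqrt T)$ stored independent samples. With samples of size $1/\epsilon^2$ and linear space, this guarantee ends at about $(n\epsilon^2)^2$ queries.

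**Sample pools [6].** Independent samples can be precomputed, consumed and regenerated by external sorting. This is efficient in amortized terms, but queries cause writes.

**Deficiency of existing solutions.** On a read-only table with many adaptive queries, only the first solution applies, and it gains nothing from $B$.

## 3 OUR SOLUTION

On every layout, the page means average exactly to the table mean. We use this identity to make the entire *distribution* of an answer independent of the layout. It suffices to do so for one fixed query. All proofs are in Appendix A.

**Lemma 1.** *Suppose an algorithm keeps no state between queries. If, for every fixed $q$, its answer law given the layout has expected TV distance at most $\eta$ from $\mathcal I(q)$, then it is $T\eta$-independent.*

### 3.1 A Gaussian Estimator

For $y:\mathcal D\to\mathbb R^D$, let $Y_j$ be its mean on page $j$, and put
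$$\mu=\frac1n\sum_a y(a),\qquad M_y=\frac1n\sum_a y(a)y(a)^\top .$$
Algorithm 1 samples from $\mathcal N(\mu,I)$ without knowing $\mu$. It gives random weights to the pages it reads and adds Gaussian noise of complementary covariance. Pages are always drawn uniformly with replacement. Let $\beta=1/(4L)$, and let $\varphi$ be the standard normal density.

**Algorithm 1: Gaussian Estimator** (input $y,r$)

1. Read $r$ pages, and let $\bar y$ be the average of their means.
2. Draw $R\sim\mathrm{Poisson}(r)$. Abort if $R>2r$.
3. Read $R$ pages, and let $A$ have columns $(Y_j-\bar y)/r$. Abort if $\|A\|^2>\beta/2$.
4. Draw independent $w_1,\dots,w_R$ with density $(1+\mathrm{clip}_{[-1,1]}(\sqrt\beta\,t))\varphi(t)$, and draw $\gamma\sim\mathcal N(0,I_D)$.
5. Return $\bar y+Aw/\sqrt\beta+(I-AA^\top/\beta)^{1/2}\gamma$.

**Lemma 2.** *Fix a layout and $\bar y$ such that $|Y_j-\bar y|^2\le\beta r^2/2$ for all pages, and let $r\le n$. If lines 2–3 abort with probability $p$, the output is within TV distance $p+O(e^{-L})$ of $\mathcal N(\mu,I)$.*

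In our applications $y$ is chosen after a pilot sample. Let $\mathcal H$ consist of the positions and contents of $r$ random pages, together with any randomness independent of the layout.

**Lemma 3.** *Use the hashed layout, and let $y$ be determined by $\mathcal H$. Suppose that, except with negligible probability, $D\le e^{2L}$, $M_y\preceq\kappa I$, and $|Y_j-\mu|\le\rho$ for all pages. There is an absolute constant $C_0$ such that, if*
$$r\ge C_0L(1+\kappa/B+\rho)\quad\text{and}\quad N\ge r^2, \tag{1}$$
*then the output law given the layout and $\mathcal H$ has negligible expected TV distance from $\mathcal N(\mu,I)$.*

Condition (1) is linear in the norm $\rho$, rather than quadratic. This gives the square root in $\Phi$.

### 3.2 Approximate Top-$k$ Query

For column $f_i$, let $x_i=(f_i,f_i^2)$ have mean $\mu_i$. Its variance is $\sigma_i^2=g(\mu_i)$, where $g(z)=z_2-z_1^2$ after clipping both coordinates to $[0,1]$. The function $g$ is 3-Lipschitz in the maximum norm.

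There are two obstacles. First, applying Algorithm 1 to all columns would cost $\sqrt h$. We instead shortlist columns with a pilot, and then remove the pilot's influence by thinning Poisson processes. Second, correlated columns make $\kappa$ large. We therefore shape the noise using a few independent records, whose law does not depend on the layout.

Set $\lambda=16L/\epsilon$, $\Delta=1/(6\lambda)$, $s=\Delta/(6\sqrt L)$ and
$$r=\left\lceil CL^4\left(1+\frac1{B\epsilon^2}+\sqrt{\frac{k}{B\epsilon^2}}\right)\right\rceil .$$

**Algorithm 2: Adaptive Top-$k$ Empirical Variance**

1. If $r>L/\epsilon^2$, answer from $O(L/\epsilon^2)$ independent records.
2. Read $r$ pilot pages, and let $\tilde\mu_i$ be the average of $x_i$ on them.
3. Give column $i$ a Poisson process of *proposal* times with rate $b_i=e^{\lambda g(\tilde\mu_i)+1}$. Keep the $60(k+L)$ columns whose first proposals are earliest, or all columns if there are fewer. List the first $15L$ proposals of each kept column.
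4. Let $x$ concatenate one copy of $x_i$ for each listed proposal of column $i$. Read independent uniform records $a_1,\dots,a_r$. Set $\hat M=\frac1r\sum_l x(a_l)x(a_l)^\top$ and $\Gamma=s^2(I+\hat M)$.
5. Run Algorithm 1 on $y=\Gamma^{-1/2}x$, and multiply its output by $\Gamma^{1/2}$. This gives each listed proposal a *mark* $z\in\mathbb R^2$.
6. Accept each listed proposal with probability $\min\{1,e^{\lambda g(z)}/b_i\}$. Return the $k$ columns with the earliest acceptances, each with the value $g(z)$ of its first accepted mark. Abort if there are fewer than $k$.

**Theorem 1.** *Let $0<\epsilon\le1$ and $N\ge\min\{r^2,L^2/\epsilon^4\}$. On the hashed layout, Algorithm 2 reads $O(L^4\Phi)$ pages per query in the worst case and is $\delta$-independent. Against every analyst, all $T$ answers are correct with probability at least $1-\delta$.*

### 3.3 Sampling Query

Algorithm 1 can also produce discrete samples. We propose frequent labels from a pilot distribution and correct it with Gaussian marks. Rare labels are sampled directly.

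Set $m'=2m+8L$, $s=1/(10\sqrt L)$ and
$$r=\left\lceil C_2L^3\left(1+\frac mB+\sqrt{\frac{dm}B}\right)\right\rceil,\qquad p_0=\frac{C_1L^3}{rB},\qquad b=\lceil4Bdp_0+CL\rceil .$$
Here $C_1$ is a large constant, and $C_2$ is large relative to $C_1$.

**Algorithm 3: Independent Samples from Blocks**

1. If $r>m$, read $m$ independent records and return their labels.
2. Compute the label frequencies $q_\ell$ on $r$ pilot pages. Call $\ell$ *heavy* if $q_\ell\ge p_0$, and *light* otherwise.
3. Draw $\mathrm{Poisson}(m'b/B)$ pages, aborting if there are more than $r$. For each, draw $j$ uniformly from $\{1,\dots,b\}$ and emit the label of its $j$-th light record, if there is one.
4. Make $n_\ell\sim\mathrm{Poisson}(2m'q_\ell)$ proposals of each heavy label. Give $y$ one coordinate $\mathbb 1[f=\ell]/(2q_\ell s)$ per proposal, and run Algorithm 1. Emit each proposal with probability $\mathrm{clip}_{[0,1]}(sz)$, where $z$ is its output coordinate.
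5. Shuffle the emitted labels and return the first $m$. Abort if there are fewer.

**Theorem 2.** *Let $N\ge\min\{r,m\}^2$. On the hashed layout, Algorithm 3 reads $O(\min\{r,m\})$ pages per query. It is $\delta$-independent, with $\mathcal I(f)$ the law of $m$ independent samples.*

## 4 LOWER BOUNDS

### 4.1 An Attack on Every Layout

Algorithm 2 hides the layout, which seems to be more than accuracy requires. We show that accuracy alone has the same cost.

The analyst sends noisy columns whose noise is correlated across records. Reading a page helps little if its records share their noise. The analyst does not know the pages, but each accurate answer that is too cheap supplies a direction of progress toward this covariance.

Define the convex set and step size
$$\mathcal K=\{K\in\mathbb R^{n\times n}:0\preceq K\preceq BI,\ K_{aa}=1\text{ for all }a\},\qquad \eta=\frac{\sqrt{B/n}}{k^2\sqrt T}.$$
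Let $P(\theta)=\Pr[\mathcal N(\theta,2)>2]$ and $V=P(1-P)$. On $[-1,1]$ we have $P<1/4$ and $V'\ge c$.

**Algorithm 4: The Analyst.** Start with $K=I$ and repeat $T$ times.

1. Set $\Sigma=I+K$. Draw independent $\theta_1,\dots,\theta_k$ with density $\cos^2(\pi\theta/2)$ on $[-1,1]$. Draw $G\in\mathbb R^{k\times n}$ with independent $\mathcal N(0,\Sigma)$ rows.
2. Query the $k$ columns $f_i(a)=\mathbb 1[\theta_i+G_{ia}>2]$.
3. Choose $\hat\theta_i\in[-1,1]$ with $V(\hat\theta_i)$ closest to the reported variance of $f_i$, treating a missing report as zero.
4. Set $\zeta=\hat\theta-\theta$, $v=\Sigma^{-1}G^\top\zeta$ and $W=vv^\top-|\zeta|^2\Sigma^{-1}$.
5. Replace $K$ by the Frobenius projection of $K+\eta W$ onto $\mathcal K$.

Let $K^*_{aa'}=1$ if records $a,a'$ share a page, and $K^*_{aa'}=0$ otherwise. Then $K^*\in\mathcal K$. Condition on the layout, the algorithm's coins and all earlier rounds. Call the current round *safe* if its answer is incorrect with conditional probability at most $\epsilon^4$.

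**Lemma 4.** *Let $\epsilon\le c$ and $N\ge1/\epsilon^2$, and suppose the algorithm reads at most $r$ pages. Every round satisfies $\mathbb E\langle K^*-K,W\rangle\ge-Ck(k+rB)$. A safe round satisfies*
$$rB\ge\frac1{C\epsilon^2}\qquad\text{and}\qquad \mathbb E\langle K^*-K,W\rangle\ge\frac{k^2}{4r}-Ck\epsilon^2(k+rB).$$

**Theorem 3.** *Let $\epsilon\le c$ and $N\ge1/\epsilon^2$. Consider any distribution over layouts and any randomized, possibly stateful algorithm reading at most $c\Phi$ pages per query. It answers all $T$ queries of Algorithm 4 correctly with probability $O(\sqrt{n^5/T})$.*

**Remark.** Thus $O(n^5)$ queries on $0/1$ columns suffice. For polynomial $T\ge Cn^5$ and constant $\delta$, Theorems 1 and 3 differ by a factor $O(\log^4(nh))$.

### 4.2 Sampling Query

**Theorem 4.** *Let $d\ge2$, $N\ge Cm$ and $T=\lceil n\log_2n\rceil+4$. Suppose that, for some distribution over layouts, an algorithm's answers to every fixed sequence of $T$ sampling queries are within TV distance $1/4$ of independent samples. Then its page budget per query is*
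$$\Omega\left(\frac mB+\min\left\{\frac m{\ln n},\sqrt{\frac{dm}{B\ln n}}\right\}\right).$$

## 5 RELATED WORK

Block sampling on a given layout is studied in [2, 4, 5], and on randomized layouts in [1, 3]. Independence between queries was introduced by Hu, Qiao and Tao [6]; see [7] for a survey. Their structures return records and may write to disk, so our lower bounds do not apply to them. Andoni et al. [10] showed that answers independent of the setup randomness withstand adaptive queries. Lemma 1 is an approximate form of that observation.

Sampling from a law with an unknown parameter is the subject of Bernoulli factories [11]. Algorithm 1 uses the classical Poisson product identity (see [12]) and covariance compensation as in [15]. The closest results concern high-accuracy sampling from stochastic queries [13] and Gaussians with hidden centers [14]. The bound in [13] is quadratic in the norm of the noise, which here would be linear in $k$. The selection rule in Algorithm 2 is a form of Gumbel top-$k$ selection [16].

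Adaptive attacks with Gaussian queries go back to Hardt and Woodruff [17]; see [18] for recent covariance attacks. Fingerprinting attacks on reused samples appear in [19]. These attacks target algorithms that retain only a sketch or a sample. Our opponent has the entire table and can choose new records for each query. We use the score identity behind the van Trees inequality [20] and the score attack [21], together with online gradient descent [22]. Chen, Valiant and Valiant [23] optimize over covariance matrices to bound worst-case errors when the sampling design is known.

## 6 CONCLUSION

On one read-only copy of a large table, we determined up to logarithms the page cost of adaptive top-$k$ variance queries and of independent sampling. Hash order is optimal for both, up to these factors. The effect of storing several copies, the best dependence on predicate selectivity, and the smallest number of queries needed for the attack remain open.

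## REFERENCES

[1] X. Chen, F. Zhang, S. Wang. Efficient approximate algorithms for empirical variance with hashed block sampling. KDD 2022.

[2] S. Chaudhuri, G. Das, U. Srivastava. Effective use of block-level sampling in statistics estimation. SIGMOD 2004.

[3] S. Macke et al. Rapid approximate aggregation with distribution-sensitive interval guarantees. arXiv:2008.03891.

[4] S. Narayanan, V. Rozhoň, J. Tětek, M. Thorup. Instance-optimality in I/O-efficient sampling and sequential estimation. arXiv:2410.14643.

[5] Y. Zhu et al. PilotDB: Database-agnostic online approximate query processing with a priori error guarantees. arXiv:2503.21087.

[6] X. Hu, M. Qiao, Y. Tao. Independent range sampling. PODS 2014.

[7] Y. Tao. Algorithmic techniques for independent query sampling. PODS 2022.

[8] A. Hassidim, H. Kaplan, Y. Mansour, Y. Matias, U. Stemmer. Adversarially robust streaming algorithms via differential privacy. JACM, 2022.

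[9] Y. Cherapanamjeri et al. Robust algorithms on adaptive inputs from bounded adversaries. ICLR 2023.

[10] A. Andoni, T. Haris, E. Kelman, K. Onak. Efficient algorithms for adversarially robust approximate nearest neighbor search. arXiv:2601.00272.

[11] M. Keane, G. O'Brien. A Bernoulli factory. ACM TOMACS, 1994.

[12] A. Beskos, O. Papaspiliopoulos, G. Roberts, P. Fearnhead. Exact and computationally efficient likelihood-based estimation for discretely observed diffusion processes. JRSS B, 2006.

[13] F. Chen, S. Chewi, C. Daskalakis, A. Rakhlin. High-accuracy log-concave sampling with stochastic queries. arXiv:2602.14342.

[14] F. Chen, S. Chewi, J. Lu, M. Zhang. High-accuracy simulation of Picard HMC, part I: Gaussian cloud correction. arXiv:2609.38710.

[15] A. Das, D. Nagaraj, A. Raj. Utilising the CLT structure in stochastic gradient based sampling. COLT 2023.

[16] D. Durfee, R. Rogers. Practical differentially private top-k selection with pay-what-you-get composition. NeurIPS 2019.

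[17] M. Hardt, D. Woodruff. How robust are linear sketches to adaptive inputs? STOC 2013.

[18] E. Cohen, U. Stemmer. No escape from the quadratic barrier: Adaptive attacks on linear $\ell_2$ sketches. arXiv:2610.25008.

[19] T. Steinke, J. Ullman. Interactive fingerprinting codes and the hardness of preventing false discovery. COLT 2015.

[20] R. Gill, B. Levit. Applications of the van Trees inequality. Bernoulli, 1995.

[21] T. Cai, Y. Wang, L. Zhang. Score attack: A lower bound technique for optimal differentially private learning. Preprint, 2023.

[22] M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. ICML 2003.

[23] J. Chen, G. Valiant, P. Valiant. Worst-case analysis for randomly collected data. NeurIPS 2020.

[24] W. Hoeffding. Probability inequalities for sums of bounded random variables. JASA, 1963.

[25] D. Gross, V. Nesme. Note on sampling without replacing from a finite collection of matrices. Preprint, 2010.

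[26] J. Tropp. Freedman's inequality for matrix martingales. Electron. Commun. Probab., 2011.

[27] R. Canetti, G. Even, O. Goldreich. Lower bounds for sampling algorithms for estimating the average. Inf. Process. Lett., 1995.

## A PROOFS

We use the scalar Hoeffding, Chernoff and Bernstein inequalities, which also hold without replacement [24], and two standard matrix bounds.

**Fact 1 (matrix Bernstein, applied to vectors [25, 26]).** Let a finite population in $\mathbb R^D$ have mean squared norm at most $\Lambda$ and maximum norm at most $U$. The mean of $B$ draws without replacement deviates from its expectation by more than $C(\sqrt{\Lambda t/B}+Ut/B)$ with probability at most $2(D+1)e^{-t}$.

**Fact 2 (matrix Freedman [26], with variance bound $U\Lambda$).** Let $X_l$ be adapted $D\times D$ matrices with $0\preceq X_l\preceq UI$ and $\sum_l\mathbb E_{l-1}X_l\preceq\Lambda I$. Then $\|\sum_l(X_l-\mathbb E_{l-1}X_l)\|\le\Lambda/2+2Ut$ except with probability $2De^{-t}$.

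### Proof of Lemma 1

Couple the real and ideal interactions on the same layout, coupling the answers maximally while the transcripts agree. The ideal transcript is independent of the layout, and hence so is its $t$-th query. The first disagreement therefore occurs in round $t$ with probability at most $\eta$. Sum over $t$. □

### Proof of Lemma 2

Suppose that $A$ has at most $2r+1$ columns $A_l$ and $\|A\|^2\le\beta$. Replace the density in line 4 by the signed density $(1+\sqrt\beta\,t)\varphi(t)$. This changes it in $L^1$ by
$$\int(\sqrt\beta|t|-1)_+\varphi(t)\,dt\le e^{-2L}.$$
The signed measure $\nu_A$ now produced by line 5 differs from the true law given $A$ by at most $(1+e^{-2L})^{2r+1}-1=O(e^{-L})$ in total mass.

The signed density has Fourier transform $(1+i\sqrt\beta\,\omega)e^{-\omega^2/2}$. The covariance of the weights cancels against the compensation in line 5, so
$$\hat\nu_A(\omega)=e^{i\langle\omega,\bar y\rangle-|\omega|^2/2}\prod_l\bigl(1+i\langle\omega,A_l\rangle\bigr).$$

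Let the columns arrive as a rate-$r$ Poisson process on $[0,1]$, forming $A(t)$. Since $r\,\mathbb EA_l=\mu-\bar y$, the process
$$e^{i(1-t)\langle\omega,\mu-\bar y\rangle}\,\hat\nu_{A(t)}(\omega)$$
is a martingale, where the product formula defines $\hat\nu_A$ for all $A$. Its initial value is the Fourier transform of $\mathcal N(\mu,I)$.

Let $\tau$ be the first time that $A(t)$ has more than $2r$ columns or squared norm above $\beta/2$. Both quantities are nondecreasing, so $\Pr(\tau\le1)=p$. The matrix $A(\tau)$ has at most $2r+1$ columns and squared norm at most $\beta$. Optional stopping and uniqueness of Fourier transforms give
$$\mathcal N(\mu,I)=\mathbb E[\nu_{A(1)};\ \tau>1]+\mathbb E[\text{a translate of }\nu_{A(\tau)};\ \tau\le1].$$
The first term is within $O(e^{-L})$ of the non-aborting part of the output law. The second has total variation mass at most $p+O(e^{-L})$. □

### Proof of Lemma 3

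Condition on an $\mathcal H$ with $D\le e^{2L}$ and $M_y\preceq\kappa I$. Draw pages $J_1,\dots,J_{3r}$, using the first $r$ in line 1 and the rest as needed in line 3. Expose their contents in order. Let $X_l=(Y_{J_l}-\mu)(Y_{J_l}-\mu)^\top$ if all pages exposed so far, including the pilot and $J_l$, have $|Y_j-\mu|\le\rho$. Otherwise let $X_l=0$.

Before any step, at most $4r\le N/2$ pages are exposed. Suppose that they satisfy the bound $\rho$. The next page is one of them with probability at most $4r/N$. Otherwise it is a uniform $B$-subset of at least $n/2$ remaining records. Its mean then has covariance at most $2M_y/B$ and expectation within $8r\rho/N$ of $\mu$. Using $N\ge r^2$,
$$\mathbb E_{l-1}X_l\preceq\left(\frac{2\kappa}B+\frac{64r^2\rho^2}{N^2}+\frac{4r\rho^2}N\right)I\preceq\left(\frac{2\kappa}B+\frac{12\rho^2}r\right)I .$$
By Fact 2 with $t=3L$, we have $\|\sum_lX_l\|\le C(r\kappa/B+L\rho^2)$ except with negligible probability.

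Suppose now that all pages satisfy the bound $\rho$ and that $R\le2r$. By convexity, $(\bar y-\mu)(\bar y-\mu)^\top\preceq\frac1r\sum_lX_l$. Hence $r^2AA^\top\preceq6\sum_lX_l$, and (1) gives $\|A\|^2\le\beta/2$. Also $\Pr(R>2r)\le e^{-r/3}$, so aborting has negligible probability. Finally $|Y_j-\bar y|^2\le4\rho^2\le\beta r^2/2$. Apply Lemma 2 and average. □

### Proof of Theorem 1

The page bound is immediate, and line 1 is covered by Section 2.2. Assume that line 1 is not used, so $N\ge r^2$.

*Step 1: the marks are Gaussian.* Except with negligible probability, every coordinate of every $x_i$ has all its page means within $\sqrt{2L/B}$ of its table mean. Given such a layout, Hoeffding's inequality and $r\ge8L^2/(B\Delta^2)$ give
$$|\tilde\mu_i-\mu_i|_\infty\le\Delta\quad\text{for all }i, \tag{2}$$
again except with negligible probability.

The dimension $D$ of $x$ is $O(kL^2)$ and is at most $e^{2L}$. Put $\alpha=24DL/r$. Given $x$, apply Fact 2 to the summands of $\hat M$ conjugated by $(M_x+\alpha I)^{-1/2}$, with $U=1/(24L)$, $\Lambda=1$ and $t=3L$. Except with negligible probability, $M_x-\hat M\preceq\frac34(M_x+\alpha I)$, that is, $M_x\preceq4\hat M+3\alpha I$. We may therefore take
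$$\kappa=\frac{4+3\alpha}{s^2},\qquad \rho=\frac{\sqrt{2LD/B}}{s}.$$
Since $s^{-2}=O(L^3/\epsilon^2)$,
$$\frac{L\kappa}B=O\left(\frac{L^4}{B\epsilon^2}+\frac{L^7k}{rB\epsilon^2}\right),\qquad L\rho=O\left(L^4\sqrt{\frac k{B\epsilon^2}}\right),$$
so (1) holds. The identities of $a_1,\dots,a_r$ are independent of the layout and can be included in $\mathcal H$. By Lemma 3, at negligible cost we may take the marks to be exactly Gaussian, with the true means and covariance $\Gamma$.

Equivalently, define
$$\xi_i=\frac s{\sqrt r}\sum_{l=1}^r\gamma_l\,x_i(a_l),$$
where the $\gamma_l$ are independent standard normals shared by all columns. Given $\xi$, the marks are independent, and those of column $i$ have law $\mathcal N(\mu_i+\xi_i,s^2I)$.

*Step 2: the ideal answer.* Define $\mathcal I(q)$ as follows. Draw $\xi$ as above. Give each column an independent Poisson process of pairs $(t,z)$ with intensity
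$$\mathbb 1[|z-\mu_i|_\infty\le\Delta]\;e^{\lambda g(z)}\;dt\;\mathcal N(\mu_i+\xi_i,s^2I)(dz). \tag{3}$$
Report the $k$ columns with the earliest first points, with the values $g(z)$ at those points. This law does not involve the layout.

Fix a layout and a pilot satisfying (2), and give the unlisted proposals marks as well. If $|z-\mu_i|_\infty\le\Delta$, then $|g(z)-g(\tilde\mu_i)|\le1/\lambda$, and so $e^{\lambda g(z)}/b_i\in[e^{-2},1]$. Accepting such proposals with this probability, and rejecting all others, produces exactly (3).

By Gaussian tails, except with negligible probability all $|\xi_i|_\infty\le\Delta/2$ and every listed mark is within $\Delta$ of its $\mu_i$. The real and ideal rules then agree on listed proposals. Implement each acceptance with an independent uniform variable. A value below $e^{-2}$ then forces acceptance, so the following also hold except with negligible probability.

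- Every kept column has an acceptance among its first $15L$ proposals.
- If any column was discarded, at least $k$ of the $60(k+L)$ kept columns accept their first proposal.

The acceptances in the second item precede all proposals of discarded columns. The real and ideal answers thus coincide.

*Step 3: accuracy.* Given $|\xi_i|_\infty\le\Delta/2$, the total rate $\Lambda_i$ of (3) satisfies $|\ln\Lambda_i-\lambda\sigma_i^2|\le2$. The first point arrives at time $t_i=E_i/\Lambda_i$, with $E_i$ standard exponential. Except with negligible probability, all $|\ln E_i|\le2L$. Then each score $-\lambda^{-1}\ln t_i$ is within $(2L+2)/\lambda\le\epsilon/4$ of $\sigma_i^2$.

The ideal answer selects the $k$ largest scores and reports each variance within $3\Delta$. Sorting does not increase maximum-norm distance, so its $j$-th largest estimate is within $\epsilon/2+3\Delta\le\epsilon$ of the $j$-th largest variance. Lemma 1 and a union bound over the ideal answers complete the proof. □

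### Proof of Theorem 2

The page bound is immediate. Assume $r\le m$, and let $p_\ell$ be the true frequencies. All bounds below hold except with negligible probability.

*Pilot.* Every page has at most $2Bp_\ell+CL$ records of each label $\ell$. Given such a layout, Bernstein's inequality over the pilot pages gives
$$|q_\ell-p_\ell|\le\frac{p_\ell}{10}+\frac{CL^2}{rB}\le\frac{p_\ell+p_0}{10}.$$
Thus heavy labels have $p_\ell/q_\ell\in[1/2,3/2]$, and light labels have $p_\ell\le2p_0$.

*Light labels.* The labels with $p_\ell\le2p_0$ form a fixed set of mass at most $2dp_0$. Hence each page has at most $b$ light records. Line 3 then emits each light record an independent $\mathrm{Poisson}(m'/n)$ number of times. It aborts with negligible probability because $m'b/B\le r/2$.

*Heavy labels.* We verify (1). Before drawing the layout, draw $n'_\ell\sim\mathrm{Poisson}(4m'p_\ell)$ for all labels with $p_\ell\ge p_0/2$. We can obtain each $n_\ell$ by thinning $n'_\ell$. Let $y'$ have $n'_\ell$ coordinates equal to $\mathbb 1[f=\ell]/(p_\ell s)$. It is independent of the layout, and $y$ arises from it by deleting and shrinking coordinates. Poisson tail bounds give
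$$\sum_\ell n'_\ell\le8m',\qquad n'_\ell\le8m'p_\ell+CL,\qquad\sum_\ell\frac{n'_\ell}{p_\ell}\le8m'd+\frac{CL}{p_0}.$$
The matrix $M_{y'}$ is block diagonal, with block norms $n'_\ell/(p_\ell s^2)$. So we may take $\kappa=CL(m'+L/p_0)$. Moreover, $y'$ has mean squared norm at most $CL(m'd+L/p_0)$ and maximum squared norm at most $2\kappa/p_0$. Fact 1 and a union bound over pages allow
$$\rho^2=C\left(\frac{L^2(m'd+L/p_0)}B+\frac{L^2\kappa}{p_0B^2}\right).$$
Substituting $1/(Bp_0)=r/(C_1L^3)$ and $m'\le10mL$ gives $\kappa/B\le Cr/(C_1L)$ and $\rho^2\le Cr^2/(C_1L^2)$. Thus (1) holds for large $C_1$.

By Lemma 3, we may take the values $sz$ to be independent Gaussians with means $p_\ell/(2q_\ell)\in[1/4,3/4]$ and variance $s^2$. Clipping changes each mean by $O(e^{-3L})$. Up to negligible error, proposals are therefore emitted independently with probability $p_\ell/(2q_\ell)$.

Consequently, given the layout and the pilot, all labels have independent $\mathrm{Poisson}(m'p_\ell)$ counts, up to negligible expected error. Their total is at least $m$ except with probability $e^{-m'/8}$, and shuffling yields independent samples. Apply Lemma 1. □

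### Proof of Lemma 4

Let $X_{ia}=\theta_i+G_{ia}$. Under our conditioning, the algorithm is a deterministic decision tree that inspects $X$ on a set $S$ of at most $rB$ records.

*Step 1: correct answers estimate $\theta$.* Let $\bar p_i$ be the table mean of $f_i$. Write row $i$ of $G$ as $K^{1/2}\gamma+\gamma'$ with independent standard Gaussian vectors. Given $\theta_i$ and $\gamma$, the values $f_i(a)$ are independent. Since $K\preceq BI$, the conditional mean of $\bar p_i$ is a $\sqrt{B/n}$-Lipschitz function of $\gamma$. Hoeffding's inequality and Gaussian concentration give
$$\mathbb E(\bar p_i-P(\theta_i))^4\le C(B/n)^2\le C\epsilon^4 .$$
The empirical variance of $f_i$ is $\bar p_i(1-\bar p_i)$. A correct answer therefore gives $|\zeta_i|\le C(\epsilon+|\bar p_i-P(\theta_i)|)$. We always have $|\zeta_i|\le2$, so in a safe round
$$\mathbb E|\zeta|^4\le Ck^2\epsilon^4 . \tag{4}$$

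*Step 2: the score identity.* The derivative in $\theta_i$ of the log density of $(\theta,X)$ is $\psi_i+(G\Sigma^{-1}\mathbf 1)_i$, where $\psi_i=-\pi\tan(\pi\theta_i/2)$ and $\mathbb E\psi_i^2=\pi^2$. The estimate $\hat\theta$ depends only on $X$, and the prior vanishes at $\pm1$. Integrating by parts in each $\theta_i$ gives
$$\mathbb E\langle\zeta,\psi\rangle+\mathbb E\,\mathbf 1^\top v=k .$$
In a safe round, (4) and Cauchy–Schwarz bound the first term by $Ck\epsilon$. Hence
$$\mathbb E\,\mathbf 1^\top v\ge k/2 . \tag{5}$$

*Step 3: unread records cancel.* Let $Q$ be the inverse of $\Sigma_{S,S}$, padded with zeros. Then $0\preceq Q\preceq I$ and $Q\Sigma Q=Q$. Let $\mathcal F$ be generated by $\theta$, $S$ and the columns $G_S$. It determines $\zeta$.

The event that the tree reads a particular set depends only on $\theta$ and the columns of $G$ in that set. Ordinary Gaussian conditioning therefore applies. Given $\mathcal F$, the rows of $G\Sigma^{-1}$ are independent, with means given by $GQ$ and covariance $\Sigma^{-1}-Q$. With $u=QG^\top\zeta$, we obtain
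$$\mathbb E[v\mid\mathcal F]=u,\qquad\mathbb E[W\mid\mathcal F]=uu^\top-|\zeta|^2Q . \tag{6}$$

*Step 4: adaptive reads have independent innovations.* Order $S$ as it is read, and let $\Sigma_{S,S}=HH^\top$ be the lower triangular Cholesky factorization. Define $Z$ by $G_S=ZH^\top$. Each column of $Z$ is the normalized residual of a new record given the earlier ones, so it is conditionally $\mathcal N(0,I_k)$. Thus $Z$ can be extended to a $k\times rB$ matrix of independent standard normals, and
$$GQG^\top=ZZ^\top,\qquad\mathbb E\|Z\|^4\le C(k+rB)^2. \tag{7}$$

Also $GQ\mathbf 1=ZH^{-1}\mathbf 1$. Each entry of $H^{-1}\mathbf 1$ is determined before the corresponding column of $Z$ is revealed. Orthogonality of martingale increments gives
$$\mathbb E|GQ\mathbf 1|^2=k\,\mathbb E\,\mathbf 1^\top Q\mathbf 1\le krB.$$
In a safe round, (4)–(6) now imply $k/2\le\mathbb E\langle\zeta,GQ\mathbf 1\rangle\le Ck\epsilon\sqrt{rB}$. This proves $rB\ge1/(C\epsilon^2)$.

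*Step 5: progress.* The vector $u$ is supported on at most $r$ pages. By Cauchy–Schwarz,
$$u^\top K^*u=\sum_{\text{pages }j}\Bigl(\sum_{a\in j}u_a\Bigr)^2\ge\frac{(\mathbf 1^\top u)^2}r .$$
Furthermore, $u^\top Ku\le u^\top\Sigma u=|Z^\top\zeta|^2$, $\langle K^*,Q\rangle\le|S|\le rB$ and $\langle K,Q\rangle\ge0$. By (6) and Jensen's inequality,
$$\mathbb E\langle K^*-K,W\rangle\ge\frac{(\mathbb E\,\mathbf 1^\top v)^2}r-\mathbb E\bigl[|\zeta|^2(\|Z\|^2+rB)\bigr].$$
For a safe round, apply (4), (5), (7) and Cauchy–Schwarz. For any other round, drop the first term and use $|\zeta|^2\le4k$. (If $r=0$, the expectation is zero by (6).) □

### Proof of Theorem 3

Fix the layout and the algorithm's coins, and let $r\le c\Phi$ be its budget. Let $\tau$ be the first incorrect round, or $T$ if there is none. All answers are correct with probability at most $\mathbb E\tau/T$.

The conditional error probabilities of rounds $1,\dots,\tau$ have expected sum at most 1. So the expected number of unsafe rounds among them is at most $\epsilon^{-4}\le n^2$. If $rB<1/(C\epsilon^2)$, no round is safe by Lemma 4, and $\mathbb E\tau\le n^2$.

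Otherwise $r\ge1$ and $r\ge1/(CB\epsilon^2)$. For small $c$, the bound $r\le c\Phi$ then implies
$$r\le c/\epsilon^2\qquad\text{and}\qquad r\le2c\sqrt{k/(B\epsilon^2)}.$$
In particular $rB\le n$. By Lemma 4, the conditional mean of $\langle K^*-K_t,W_t\rangle$ is at least $k^2/(8r)$ in a safe round and at least $-Ck^2n$ in any round. Therefore
$$\mathbb E\sum_{t\le\tau}\langle K^*-K_t,W_t\rangle\ge\frac{k^2}{8r}(\mathbb E\tau-n^2)-Ck^2n^3. \tag{8}$$

On the other hand, projection onto $\mathcal K$ does not increase the distance to $K^*$, so
$$\|K_{t+1}-K^*\|_F^2\le\|K_t-K^*\|_F^2-2\eta\langle K^*-K_t,W_t\rangle+\eta^2\|W_t\|_F^2 .$$
The initial squared distance is at most $nB$. The bounds $|\zeta|^2\le4k$ and $\mathbb E\|G\Sigma^{-1}\|_F^4\le3(kn)^2$ give $\mathbb E\|W_t\|_F^2\le Ck^4n^2$. Summing up to $\tau$, the left side of (8) is at most
$$\frac{nB}{2\eta}+C\eta Tk^4n^2\le Ck^2\sqrt{n^3BT}.$$
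Since $r\sqrt B\le n$, in both cases $\mathbb E\tau\le C(n^4+\sqrt{n^5T})$. This proves the theorem for $T\ge n^5$, and it is trivial for smaller $T$. □

### Proof of Theorem 4

Let $r$ be the budget. Distinguishing two constant queries requires $r\ge1$. With two labels, an answer estimates a frequency within $2/\sqrt m$ with probability at least $15/16-1/4>2/3$. For $m$ above a constant and $n\ge Cm$, such an estimate requires $\Omega(m)$ inspected records [27]. Thus $rB\ge c_0m$ for an absolute constant $c_0$.

Suppose that $r\le c\min\{m/\ln n,\sqrt{dm/(B\ln n)}\}$. Together with $rB\ge c_0m$, this forces $d$ to be large. Put $b=r\lceil C\ln n\rceil$, with $c$ small relative to $c_0$ and $1/C$.

Generate the $T$ queries independently as follows. Choose $J=\min\{\lfloor(d-1)/2\rfloor,rB\}$ disjoint random groups of $\lfloor n/(20rB)\rfloor$ records each. Give each group a random bit. A record in a group has label (group, bit), and all other records share one null label.

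If an answer contains at least $b$ distinct groups, let $U$ be the first $b$ of them. A layout *covers* that answer if some $r$ of its pages together meet at least $b/2$ groups of $U$. Consider the test that accepts when both conditions below hold.

1. Every answer contains at least $b$ distinct groups, all with correct bits.
2. No layout covers all $T$ answers.

*Independent samples pass.* Each group appears in an answer with probability $\Omega(m/(rB))$. The expected number of distinct groups is thus $\Omega(\min\{dm/(rB),m\})$, which is at least $2b$. Occupancy indicators are negatively associated, so condition 1 fails with probability at most $Te^{-b/4}\le1/16$.

The groups have equal sizes, so $U$ is independent of which records they contain. For any fixed $r$ pages, the number of their records in groups of $U$ is hypergeometric with mean at most $b/20$. It reaches $b/2$ with probability at most $2^{-b/2}$. A fixed layout therefore covers one answer with probability at most $N^r2^{-b/2}\le1/2$. There are at most $n^n$ layouts, so condition 2 fails with probability at most $n^n2^{-T}\le1/16$.

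*The algorithm fails.* If the test accepts, some answer is not covered by the algorithm's own layout. That answer gives correct bits for more than $b/2$ groups that the algorithm did not read. Those bits are uniform given its view, so this happens with probability at most $T2^{-b/2}\le1/16$.

The acceptance probabilities differ by more than $1/4$ on average over the queries, and hence for some fixed sequence of queries. This is a contradiction. □
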